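\documentclass{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}
\title{Adding Gaussian Noise is Conservative up to a Dimension-Free Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Conservative Estimation, Minimum Volume Sets, Process Noise, Log-Concave Distributions
\end{keyword}

\begin{abstract}
A standard way to make an estimate conservative is to add Gaussian noise to it. If the probability density function (PDF) of the estimate is Gaussian, the result is strictly conservative in the sense of Lubold and Taylor: each minimum volume set contains the one it replaces. For other PDFs these sets gain volume but can lose points. This work determines how far they can retreat when the PDF is log-concave. We prove that a single dilation of the noisy PDF restores containment at all probability levels above a chosen one. The dilation factor depends only on that level, and not on the dimension, the PDF or the noise covariance. As the ratio between the peak and boundary densities of the noisy set grows, the worst factor tends to $1/(1-e^{-1/2})\approx2.54$. For the level set determined by the entropy, this constant is valid without an error term and cannot be lowered. No dimension-free bound holds for uniform noise or for PDFs that are not log-concave.
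\end{abstract}
\end{frontmatter}

\section{Introduction}
An estimator that does not trust its own PDF is often made more cautious by adding noise. This raises both the covariance and the entropy, so the new PDF is usually taken to be conservative. Decisions, however, are often based on a region of high probability, and what matters then is whether the new region contains the old one. Consider the following examples.

\begin{example}\normalfont
A planner avoids the smallest region holding $99.9\%$ of the probability for an obstacle. To allow for unmodeled errors, the designer convolves the obstacle's PDF with a Gaussian. The designer expects that every location avoided before this change is still avoided after it.
\end{example}

\begin{example}\normalfont\label{ex:process}
A filter does not know its process noise covariance $Q_1$ and uses a bound $Q_2\succ Q_1$. Its predicted PDF is the correct one convolved with $\mathrm N(0,Q_2-Q_1)$. The predicted region for the state is expected to contain the region that the correct model would give.
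\end{example}

Lubold and Taylor \cite{LT} formalized this kind of expectation. They call $p_c$ \emph{strictly conservative} with respect to (w.r.t.) $p$ if every minimum volume (MV) set of $p$ lies inside an MV set of $p_c$ of the same probability. Writing $q=p*\mathrm N(0,Q)$, we ask two questions.

\textbf{Question \#1:} Is $q$ strictly conservative w.r.t. $p$?

\textbf{Question \#2:} If not, by what factor must $q$ be dilated before its MV sets contain those of $p$?

The answer to Question \#1 is no, even for symmetric log-concave $p$. For log-concave $p$, we show that Question \#2 has an answer independent of the dimension, governed by the constant
\[
\kappa_*=\frac{1}{1-e^{-1/2}}=2.541\ldots
\]

\subsection{Prior results on noise and level sets}
For Gaussians with equal means, strict conservativeness coincides with the positive semi-definite (p.s.d.) ordering of covariances \cite{LT}. This settles Question \#1 for Gaussian $p$. That paper goes on to study fusion rules, and we know of no earlier treatment of Question \#2. For symmetric unimodal $p$, Anderson's theorem \cite{Anderson} shows that noise removes mass from every symmetric convex set. This compares probabilities and gives no inclusion between sets.

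The closest geometric results describe level sets at a depth comparable to the dimension $m$. Bobkov and Madiman \cite{BM} show that $\log p(X)$ concentrates in a window of order $\sqrt m$ when $X\sim p$ is log-concave. Pereyra \cite{Pereyra} deduces that, on an MV set, $p$ is within a factor $e^{m+O(\sqrt m)}$ of its maximum. These results hold equally after adding any log-concave noise. They cannot by themselves give a dimension-free answer, because for uniform noise the factor grows at least linearly in $m$ (Example~\ref{ex:box}).

Our proof uses two known facts that are specific to Gaussian noise. One is the relation between mutual information and mean-square error of Guo, Shamai and Verd\'u \cite{GSV}. The other is the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}, which says that the Gaussian measure of $e^tK$ is log-concave in $t$ for symmetric convex $K$. This fails without symmetry \cite{NT}, but Ammari \cite{Ammari} showed that maximizing over translations restores it; see also \cite{MNT}. We claim no novelty for the functional form of this fact used below.

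\subsection{Contributions}
We prove the following for every log-concave $p$ and every $Q\succ0$, with no symmetry assumption.
\begin{itemize}
\item Dilation by $\kappa_*$ restores containment of the level set determined by the entropy (Proposition~\ref{p:entropy}).
\item Dilation by $\kappa_*+o(1)$ restores containment of an MV set. The error is explicit, is free of the dimension, and vanishes as the set becomes deep (Proposition~\ref{p:deep}).
\item The constant $\kappa_*$ is optimal in both statements (Proposition~\ref{p:sharp}).
\item For each $\alpha'>0$, one dilation, by a factor depending only on $\alpha'$, restores containment at all levels $\alpha\ge\alpha'$ at once (Proposition~\ref{p:uniform}).
\end{itemize}
The main tool is an entropy inequality (Proposition~\ref{p:key}). A special case says that the entropy of $p*\mathrm N(0,Q)$ is at least the min-entropy of $p*\mathrm N(0,eQ)$.

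Section~\ref{s:def} defines the inflation factor. Section~\ref{s:compare} compares strict conservativeness with earlier definitions under added noise. Section~\ref{s:bounds} proves the bounds, and Section~\ref{s:end} concludes.

\subsection{Notation}
We write $\lambda$ for Lebesgue measure on $\R^m$, $|\cdot|$ for the Euclidean norm, $H$ for differential entropy, and $\gamma_s$ for the PDF $\mathrm N(0,sI)$. The vector $Z\sim\gamma_1$ is independent of all others. A function is log-concave if it equals $e^{-W}$ for a convex $W$ with values in $(-\infty,\infty]$. We take such functions to be upper semicontinuous. A log-concave PDF decays exponentially and attains its maximum, and convolution preserves log-concavity \cite{Prekopa}.

\section{Definition of the Inflation Factor}\label{s:def}
We first describe the MV sets of a log-concave PDF, and then define the quantity in Question \#2.

\subsection{Minimum Volume Sets of Log-Concave PDFs}
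An MV set at level $\alpha\in(0,1)$ is a set of least volume among those with probability at least $\alpha$.

\begin{definition}
Let $X\sim p$ be log-concave and let $u=\log(\max p/p)$. The \emph{depth} of $p$ at level $\alpha$ is
\[
d_p(\alpha)=\min\{t\ge0:\Pr(u(X)\le t)\ge\alpha\},
\]
and $M_p(\alpha)=\{u\le d_p(\alpha)\}$. The \emph{entropy set} of $p$ is
\[
\mathcal T_p=\{p\ge e^{-H(p)}\}=\{u\le\E u(X)\}.
\]
\end{definition}

Up to null sets, $M_p(\alpha)$ is the unique MV set, unless $p$ has a flat top of mass greater than $\alpha$. In that case $M_p(\alpha)$ is the flat top and contains every MV set. A Gaussian convolution is analytic, so it has a single mode and no flat top. For a Gaussian PDF, $2d_p(\alpha)$ is the usual $\chi^2_m$ threshold.

\begin{property}\label{pr:radial}
Let $v(t)=\lambda\{u\le t\}$, $k=v'/v$ and $\rho(t)=(\max p)\,v(t)e^{-t}$ for $t>0$, with $v'$ the right derivative. Then $k$ is nonincreasing, and $u(X)$ has density $k\rho$ on $(0,\infty)$. Moreover, $\rho$ is the log-concave PDF of $T=u(X)+\mathcal E$, where $\mathcal E$ is an independent standard exponential variable.
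\end{property}
\begin{proof}
The function $v$ is log-concave by the Brunn--Minkowski inequality, and $u(X)$ has law $(\max p)e^{-t}\,dv(t)$. Convolving this law with that of $\mathcal E$ gives $\rho$.
\end{proof}

\subsection{Dilations}
\begin{definition}
A \emph{$\kappa$-dilate} of $q$ is the PDF of $\kappa Y+z$, where $Y\sim q$ and $z\in\R^m$. For $q=p*\mathrm N(0,Q)$, the \emph{inflation factor} is
\[
\kappa(p,Q,\alpha)=\inf\{\kappa>0:M_p(\alpha)\subseteq\kappa M_q(\alpha)+z\text{ for some }z\}.
\]
\end{definition}

\begin{definition}
A PDF $p_c$ is \emph{strictly conservative from level $\alpha'$} w.r.t. $p$ if $M_{p_c}(\alpha)\supseteq M_p(\alpha)$ for all $\alpha\in[\alpha',1)$.
\end{definition}

For a dilate of $q$, this implies that $p_c$ is weakly conservative in the sense of \cite{LT}, with the same $\alpha'$. Indeed, $p_c$ has full support, and each of the two sets has mass at least $\alpha$ under $p$ and at most $\alpha$ under $p_c$.

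\section{Comparison with Previous Definitions}\label{s:compare}
Added noise passes several earlier tests of conservativeness. It increases the covariance. For log-concave $p$, Jensen's inequality gives $H(q)\ge-\int p\log q$, which is the entropy and divergence condition of Ajgl and \v Simandl \cite{AS}. Noise also cannot reduce the volume of an MV set, since averaging over the noise shows that
\begin{equation}\label{e:volume}
\text{some translate of $M_q(\alpha)$ has mass at least $\alpha$ under $p$.}
\end{equation}
Nevertheless, the sets need not be nested.

\begin{example}\normalfont\label{ex:cone}
Let $m=n+1\ge2$, write $x=(x_1,x')\in\R\times\R^n$, and take $Q=I$ and
\[
p(x)\propto e^{-|x'|^2}\,\mathbf 1\{|x_1|/n+|x'|\le1\}.
\]
Every $M_p(\alpha)$, and also $\mathcal T_p$, contains the whole axis of this double cone. As $\alpha\to0$, the set $M_q(\alpha)$ shrinks to a point. Hence neither $q$ nor any dilate of it is strictly conservative at all levels, and a lower limit $\alpha'>0$ is unavoidable. Proposition~\ref{p:sharp} shows that at any fixed level, including $99.9\%$, the noise removes over $60\%$ of the axis when $n$ is large.
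\end{example}

The next two examples show that both of our hypotheses are needed.

\begin{example}\normalfont\label{ex:box}
Let $p(x)=2^{-m}e^{-\|x\|_1}$. Then $M_p(\alpha)$ is an $\ell^1$ ball of radius $m+O(\sqrt m)$. Add noise uniform on $[-1/L,1/L]\times[-L,L]^{m-1}$ and let $L\to\infty$. The last $m-1$ factors of the noisy PDF become flat outside a set of vanishing mass. Its MV set therefore meets the first axis in an interval tending to $|x_1|\le-\log(1-\alpha)$. The required dilation grows at least linearly in $m$.
\end{example}

\begin{example}\normalfont
On $\R$, let $p=(1-\eta)\mathrm N(0,1)+\eta\,\mathrm N(1/\eta,\eta^4)$ and $Q=1$. For fixed $\alpha$ and small $\eta$, the MV set of $p$ contains neighborhoods of $0$ and $1/\eta$. Noise flattens the second peak, and the MV set of $q$ stays bounded. The required dilation is unbounded as $\eta\to0$.
\end{example}

\section{Bounds on the Inflation Factor}\label{s:bounds}
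The first subsection collects properties of Gaussian noise and proves the entropy inequality. The remaining subsections treat entropy sets, a single MV set, sharpness, and all levels together.

Our conclusions are invariant under invertible linear maps, so the proofs take $Q=I$. Throughout, $X\sim p$ is log-concave, $Y=X+Z$, and
\[
q_s=p*\gamma_s,\qquad q=q_1,\qquad V=\log(\max q/q).
\]
Let $x^*$ and $y^*$ be modes of $p$ and $q$. For log-concave $f$ with $0<\int f<\infty$, put
\[
g_f(s)=-\log\max(f*\gamma_s),
\]
and write $g=g_p$.

\subsection{Useful Properties of Gaussian Noise}
\begin{property}\label{pr:smooth}
We have $\nabla V(y)=y-\E[X\mid Y=y]$ and $|\nabla V|\le\sqrt{2V}$. In particular, $\sqrt{2V}$ is $1$-Lipschitz.
\end{property}
\begin{proof}
Differentiation gives the first formula and $\nabla^2V(y)=I-\Cov(X\mid Y=y)\preceq I$. Hence $0\le V(y-\nabla V(y))\le V(y)-|\nabla V(y)|^2/2$.
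\end{proof}

\begin{property}\label{pr:scale}
For $0<a<1$, $s>0$ and all $x,y$,
\[
q_{a^2s}\big((1-a)x+ay\big)\ge p(x)^{1-a}(p^a*\gamma_s)(y)\ge e^{-(1-a)u(x)}q_s(y).
\]
\end{property}
\begin{proof}
The left side equals $\E\,p\big((1-a)x+a(y+\sqrt sZ)\big)$. Apply log-concavity, and then $p^a\ge(\max p)^{a-1}p$.
\end{proof}

\begin{property}\label{pr:B}
The function $t\mapsto g_f(e^t)$ is nondecreasing and convex.
\end{property}
This is the (B)-theorem with optimal translation \cite{CFM,Ammari}. For completeness, \ref{a:B} proves it for functions by the method of \cite{CFM}.

\begin{proposition}\label{p:key}
Let $f=e^{-W}$ be log-concave with $0<\int f<\infty$. Let $\tilde X$ be any random vector with a bounded PDF, finite second moment and $\E|W(\tilde X)|<\infty$. Then
\[
H(\tilde X+Z)-H(\tilde X)+\E W(\tilde X)\ge g_f(e).
\]
\end{proposition}
\begin{proof}
Let $Y_s=\tilde X+\sqrt sZ$, and define
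\[
\Psi(s)=H(Y_s)-H(\tilde X)+\E W(\tilde X),\qquad
\mathrm{mmse}(s)=\E\big|\tilde X-\E[\tilde X\mid Y_s]\big|^2.
\]
For any PDF $\mu$ and point $z$, nonnegativity of the Kullback--Leibler divergence gives
\[
\int\big(W(x)-\log\gamma_s(x-z)\big)\mu(x)\,dx-H(\mu)\ge-\log(f*\gamma_s)(z)\ge g_f(s).
\]
Take $\mu$ to be the conditional PDF of $\tilde X$ given $Y_s$, take $z$ to be its mean, and average over $Y_s$. Since $H(\tilde X\mid Y_s)=H(\tilde X)+\frac m2\log(2\pi es)-H(Y_s)$, we obtain
\[
\Psi(s)-\frac12\Big(m-\frac{\mathrm{mmse}(s)}s\Big)\ge g_f(s).
\]
By \cite{GSV}, the mutual information $H(Y_s)-\frac m2\log(2\pi es)$ has derivative $\mathrm{mmse}(s)/2$ with respect to $1/s$. The subtracted term is therefore $s\Psi'(s)$, and
\[
-\frac{d}{ds}\frac{\Psi(s)}s\ge\frac{g_f(s)}{s^2}.
\]
The second moment assumption gives $\Psi(s)=O(\log s)$ as $s\to\infty$. Integrating,
\[
\Psi(1)\ge\int_1^\infty\frac{g_f(s)}{s^2}\,ds=\int_0^\infty g_f(e^t)e^{-t}\,dt\ge g_f(e).
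\]
The last step is Jensen's inequality with Property~\ref{pr:B}.
\end{proof}

With $f=p$ and $\tilde X=X$, this reads $H(q_1)\ge-\log\max q_e$. Letting $p$ approach a point mass shows that the variance $e$ cannot be increased. The elementary bound $H(q_1)\ge-\log\int q_1^2\ge-\log\max q_2$ reaches only variance $2$.

\subsection{Entropy Sets}
\begin{proposition}\label{p:entropy}
Let $p$ be log-concave and $Q\succ0$. Some $\kappa_*$-dilate $p_c$ of $p*\mathrm N(0,Q)$ satisfies
\[
\log p_c(x)+H(p_c)\ge\frac1{\kappa_*}\big(\log p(x)+H(p)\big)\qquad\text{for all }x.
\]
In particular, $\mathcal T_{p_c}\supseteq\mathcal T_p$.
\end{proposition}
\begin{proof}
Let $a=e^{-1/2}$, $\theta=1-a=1/\kappa_*$ and $f=p^a$. Let $x_0$ maximize $f*\gamma_e$, and put $G=g_f(e)$. Property~\ref{pr:scale} with $s=e$ gives
\begin{equation}\label{e:point}
-\log q(\theta x+ax_0)\le-\theta\log p(x)+G.
\end{equation}
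Proposition~\ref{p:key} with $\tilde X=X$ gives $G\le H(q)-\theta H(p)$. Hence
\[
\log q(\theta x+ax_0)+H(q)\ge\theta\big(\log p(x)+H(p)\big).
\]
The left side equals $\log p_c(x)+H(p_c)$ for $p_c(x)=\theta^mq(\theta x+ax_0)$.
\end{proof}

The dilation is centered at $x_0$. If $p$ is symmetric, this is its center of symmetry.

\subsection{A Single Minimum Volume Set}
The entropy set depends on the mean of $u(X)$, while an MV set depends on a quantile. The two can differ greatly. We handle quantiles by applying Proposition~\ref{p:key} to $X$ conditioned on an event, which is allowed because $\tilde X$ need not be log-concave.

\begin{proposition}\label{p:deep}
Let $p$ be log-concave, $Q\succ0$ and $\alpha\in(0,1)$. Put
\[
b=d_q(\alpha),\qquad \ell=\log\frac{8(1+b)}{\alpha(1-\alpha)^2},\qquad
D=e^{1/(1+b)}\Big(1+3\sqrt{\ell/b}\Big)^2.
\]
Then $\kappa(p,Q,\alpha)\le\kappa_*D$ and $d_p(\alpha)\le\kappa_*Db$.
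\end{proposition}
\begin{proof}
Keep $a,\theta,x_0,G$ from the previous proof, and let $\Lambda=-\theta\log p+G-g(1)$. By \eqref{e:point},
\begin{equation}\label{e:Lambda}
0\le V(\theta x+ax_0)\le\Lambda(x).
\end{equation}
Thus $\Lambda=\Lambda_0+\theta u$ with $\Lambda_0\ge0$. We will show that $\Lambda\le Db$ on $M_p(\alpha)$.

First, we compare $\Lambda$ with $\phi(x)=\E V(x+Z)$. Let $A=\{\phi<\Lambda-\ell\}$ and $\pi_A=\Pr(X\in A)$. If $\pi_A>0$, let $\tilde X$ be $X$ conditioned on $A$, so that $H(\tilde X)=-\E\log p(\tilde X)+\log\pi_A$. Cross-entropy is at least entropy, so Proposition~\ref{p:key} with $f=p^a$ gives
\[
\E\phi(\tilde X)+g(1)\ge H(\tilde X+Z)\ge-\theta\,\E\log p(\tilde X)+G+\log\pi_A.
\]
This says $\log\pi_A\le\E(\phi-\Lambda)(\tilde X)\le-\ell$. Hence $\pi_A\le e^{-\ell}$.

Second, we compare $\phi(X)$ with $V(Y)$. For fixed $x$, the variable $R=\sqrt{2V(x+Z)}$ is a $1$-Lipschitz function of $Z$. Therefore $\Var R\le1$ and $\Pr(R<\E R-\sqrt{2\ell})\le e^{-\ell}$ \cite{Ledoux}. The variance bound gives $\E R\ge\sqrt{2\phi(x)}-1$. Also $\Pr(V(Y)\le b)=\alpha$. A union bound now gives
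\[
\Pr\big(\Lambda(X)\le B\big)\ge\alpha-\eta,
\]
where
\[
B=\big(\sqrt b+2\sqrt\ell+2^{-1/2}\big)^2,\qquad
\eta=2e^{-\ell}=\frac{\alpha(1-\alpha)^2}{4(1+b)}.
\]

Third, we recover the missing mass $\eta$. Let $F$ be the distribution function of $u(X)$, and put
\[
t=(B-\Lambda_0)/\theta,\qquad t'=(t+1)e^{1/(1+b)}.
\]
Then $F(t)\ge\alpha-\eta\ge3\alpha/4$, and in particular $t\ge0$. Suppose that $F(t')<\alpha$, and take $s\in[t+1,t']$. In the notation of Property~\ref{pr:radial},
\[
k(s)\ge\int_s^\infty k\rho\ge1-\alpha,\qquad \Pr(T>s)\ge1-\alpha,
\]
and $\Pr(T\le s)\ge F(t)(1-e^{-1})\ge\alpha/4$. A log-concave PDF has a nondecreasing hazard rate, so
\[
\frac{\rho(s)}{\Pr(T>s)}\ge\frac{-\log\Pr(T>s)}s\ge\frac{\alpha}{4s}.
\]
Thus $k(s)\rho(s)\ge\alpha(1-\alpha)^2/(4s)$. Integration over $[t+1,t']$ gives $F(t')\ge F(t)+\eta\ge\alpha$, a contradiction.

It follows that $d_p(\alpha)\le t'$. Since $\sqrt\ell\ge\sqrt{\log8}>2^{-1/2}+\sqrt\theta$,
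\[
\Lambda_0+\theta d_p(\alpha)\le e^{1/(1+b)}(B+\theta)\le Db.
\]
This proves the bound on $d_p(\alpha)$. By \eqref{e:Lambda}, convexity of $V$ and $V(y^*)=0$, the map $x\mapsto y^*+(\theta x+ax_0-y^*)/D$ sends $M_p(\alpha)$ into $M_q(\alpha)$.
\end{proof}

\subsection{Sharpness of the Constant}
\begin{proposition}\label{p:sharp}
For every $\alpha\in(0,1)$,
\[
\lim_{b\to\infty}\ \sup\big\{\kappa(p,Q,\alpha):d_q(\alpha)\ge b\big\}=\kappa_*,
\]
where the supremum is over all dimensions, all log-concave $p$ and all $Q\succ0$. Moreover, no constant below $\kappa_*$ gives the inclusion of entropy sets in Proposition~\ref{p:entropy}.
\end{proposition}
\begin{proof}
The upper bound follows from Proposition~\ref{p:deep}. For the lower bound, take Example~\ref{ex:cone} and let $n\to\infty$.

The PDF of $X_1$ lies between absolute constant multiples of $(1-|t|/n)_+^n$, which is at most $e^{-|t|}$. Let $\bar q$ be the PDF of $Y_1$. Then $\bar q(0)$ is bounded above and away from zero, and $Y_1$ has bounded variance. Hence the nonnegative function $V_1=\log(\bar q(0)/\bar q)$ satisfies $\E V_1(Y_1)=H(\bar q)+\log\bar q(0)=O(1)$.

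Given $X_1$ and $|X'|$, the vector $X'$ is uniform on a sphere of radius at most $1$. The conditional mean of $e^{\langle y',X'\rangle}$ therefore lies between $1$ and $e^{|y'|^2/(2n)}$. Expanding the Gaussian kernel gives
\[
e^{-1/2}\le\frac{q(y_1,y')}{\bar q(y_1)\gamma_1(y')}\le e^{|y'|^2/(2n)}.
\]
Since $y^*=0$, we get
\[
\Big|V(y)-V_1(y_1)-\frac{|y'|^2}2\Big|\le\frac12+\frac{|y'|^2}{2n}.
\]
As $|X'|\le1$, both $d_q(\alpha)$ and $\E V(Y)$ equal $n/2+O(\sqrt n)$.

Fix $1-e^{-1/2}<r'<r<1$. Then
\[
\bar q(rn)=O\Big((1-r')^n+\Pr\big(Z_1>(r-r')n\big)\Big),
\]
so $V(rn,0)\ge-n\log(1-r')-O(1)$. Because $-\log(1-r')>1/2$, the point $(rn,0)$ lies outside $M_q(\alpha)$ and $\mathcal T_q$ for large $n$. These sets are symmetric and convex. A translate of $\kappa$ times either set can therefore contain both points $(\pm n,0)$ only if $\kappa>1/r$. Let $r$ decrease to $1-e^{-1/2}$.
\end{proof}

\subsection{All Levels at Once}
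The bound in Proposition~\ref{p:deep} deteriorates when $q$ is nearly flat on its MV set, or when $1-\alpha$ is much smaller than $e^{-b}$. The inflation factor stays bounded in these cases too, and one dilate serves for all levels.

\begin{proposition}\label{p:uniform}
For each $\alpha'\in(0,1)$ there is a constant $C_{\alpha'}$ with the following property. For every $m$, every log-concave PDF $p$ on $\R^m$ and every $Q\succ0$, some $C_{\alpha'}$-dilate of $p*\mathrm N(0,Q)$ is strictly conservative from level $\alpha'$ w.r.t. $p$.
\end{proposition}
The proof is in \ref{a:uniform}.

\section{Conclusion}\label{s:end}
Adding Gaussian noise can remove points from a high probability region even as it raises the covariance and the entropy. For log-concave PDFs, a dilation that does not depend on the dimension repairs the loss. The optimal factor is $1/(1-e^{-1/2})$ for entropy sets and, in the limit, for deep MV sets. A sum of independent Gaussian noises is Gaussian, so consecutive noise additions incur this factor only once.

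Two questions remain. First, we have not found the best $C_{\alpha'}$. It is at least $\kappa_*$, and our proof gives a much larger value. Second, Example~\ref{ex:box} shows that some log-concave noises admit no dimension-free factor, and it would be useful to know which ones do.

\begin{thebibliography}{99}
\bibitem{AS} J.~Ajgl and M.~\v Simandl. Conservativeness of estimates given by probability density functions: Formulation and aspects. {\em Information Fusion}, 20:117--128, 2014.
\bibitem{Ammari} B.~Ammari. Sharp Gaussian Brunn--Minkowski inequalities. arXiv:2611.22749, 2026.
\bibitem{Anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\em Proc. Amer. Math. Soc.}, 6:170--176, 1955.
\bibitem{BM} S.~Bobkov and M.~Madiman. Concentration of the information in data with log-concave distributions. {\em Ann. Probab.}, 39:1528--1543, 2011.
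\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\em J. Funct. Anal.}, 22:366--389, 1976.
\bibitem{CFM} D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. {\em J. Funct. Anal.}, 214:410--427, 2004.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. {\em IEEE Trans. Inform. Theory}, 51:1261--1282, 2005.
\bibitem{Ledoux} M.~Ledoux. {\em The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. {\em Random Structures Algorithms}, 30:307--358, 2007.
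\bibitem{LT} S.~Lubold and C.~N. Taylor. Formal definitions of conservative probability distribution functions (PDFs). {\em Information Fusion}, 2022. arXiv:1912.06780.
\bibitem{MNT} E.~Milman, S.~Nakamura, and H.~Tsuji. Gaussian inequalities with different covariance matrices -- the heterovariant Gaussian Brunn--Minkowski inequality. arXiv:2610.13596, 2026.
\bibitem{NT} P.~Nayar and T.~Tkocz. A note on a Brunn--Minkowski inequality for the Gaussian measure. arXiv:1202.0046, 2012.
\bibitem{Pereyra} M.~Pereyra. Maximum-a-posteriori estimation with Bayesian confidence regions. {\em SIAM J. Imaging Sci.}, 10:285--302, 2017.
\bibitem{Pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In {\em Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.
\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. {\em Acta Sci. Math. (Szeged)}, 34:335--343, 1973.
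\bibitem{Ransford} T.~Ransford. {\em Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{p:uniform}}\label{a:uniform}
\begin{proof}
Here $c,C,b_0,b_1$ are positive constants depending only on $\alpha'$, and $c,C$ may change from line to line. Put $b'=d_q(\alpha')$ and $M'=M_q(\alpha')$. For $\alpha\ge\alpha'$, put $b=d_q(\alpha)\ge b'$, $M=M_q(\alpha)$ and $\beta=d_p(\alpha)$. We will find $s_1>1$, depending only on $\alpha'$, such that
\begin{equation}\label{e:two}
\Delta:=\frac{g(s_1)-g(1)}{\log s_1}\le Cb'\qquad\text{and}\qquad\beta\le Cb.
\end{equation}
These bounds suffice. Let $a=s_1^{-1/2}$ and let $\hat y$ be the mode of $q_{s_1}$. For $x\in M_p(\alpha)$, Property~\ref{pr:scale} gives
\[
V\big((1-a)x+a\hat y\big)\le(1-a)\beta+g(s_1)-g(1)\le Cb.
\]
Contracting toward $y^*$ by the factor $C\ge1$ gives a homothety that sends $M_p(\alpha)$ into $M$ and does not depend on $\alpha$.

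\medskip\noindent\emph{Step 1: if $b'<b_0$, then $M'$ contains a large ball.}
Let $z$ be the centroid of $M'$ and let $r=\dist(z,\partial M')$. We claim that
\begin{equation}\label{e:ball}
r^2\ge c\log(1/b')
\end{equation}
for a small enough $b_0\le\min(\alpha',1/2)$. The supporting hyperplane at a nearest boundary point gives a unit vector $\xi$ with $\langle y-z,\xi\rangle\le r$ on $M'$. By Markov's inequality, at least half of the volume of $M'$ lies in the slab $|\langle y-z,\xi\rangle|\le r$. Since $q$ varies by a factor of at most $2$ on $M'$, this part of $M'$ has mass at least $\alpha'/4$.

By Fubini's theorem, this part carries at least a fraction $\alpha'/4$ of the integral of $q$ along some line $y_0+t\xi$. Choose $y_0$ so that it corresponds to $t\in J=[-h,h]$, where $0<h\le r$. Put $\psi(t)=q(y_0+t\xi)/\max q$ and $R=8h/\alpha'$. Then $|1-\psi|\le b'$ on $J$. Also $\int\psi\le R$, so $\psi\le1/2$ at some point of $[-R,R]$.

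The convolution formula extends $\psi$ to an entire function with $|\psi(t+it')|\le e^{t'^2/2}$. Apply the two-constants theorem \cite{Ransford} to $1-\psi$ on the disc of radius $2R$ slit along $J$. It gives
\[
\tfrac12\le(b')^{\omega}\cdot2e^{2R^2},
\]
where $\omega>0$ is a lower bound on $[-R,R]\setminus J$ for the harmonic measure of $J$. By scaling, $\omega$ depends only on $\alpha'$. This proves \eqref{e:ball}.

\medskip\noindent\emph{Step 2: the bound on $\Delta$.}
By averaging over $X$, choose $\hat x$ with $\Pr(\hat x+Z\in M')\ge\alpha'$. With $z$ the centroid of $M'$ and $0<\sigma<1$, let
\[
\pi_\sigma=\Pr\big((1-\sigma)z+\sigma(\hat x+Z)\in M'\big).
\]
Since $q_{1+\sigma^2}(y)=\E q(y+\sigma Z)$,
\[
g(1+\sigma^2)-g(1)\le b'-\log\pi_\sigma.
\]
Convexity gives $\pi_\sigma\ge\alpha'$, so the right side is at most $Cb'$ if $b'\ge b_0$.

Suppose $b'<b_0$. The event defining $\pi_\sigma$ occurs whenever $\dist(\hat x+Z,M')\le(1-\sigma)r/\sigma$. Gaussian concentration \cite{Ledoux} gives $\Pr(\dist(\hat x+Z,M')>t)\le e^{-t^2/4}/\alpha'$. By \eqref{e:ball}, a small $\sigma$ depending only on $\alpha'$ makes $1-\pi_\sigma\le(b')^2/\alpha'\le b'$. The right side is then at most $3b'$. Taking $s_1=1+\sigma^2$ proves the first bound in \eqref{e:two}.

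\medskip\noindent\emph{Step 3: the loss in peak height.}
Let $\Gamma=\log(\max p/\max q)$. We claim that
\begin{equation}\label{e:peak}
\Delta<1/400\quad\Longrightarrow\quad\Gamma\le400\Delta.
\end{equation}
The function $g$ is continuous and $\max q_\delta\to\max p$ as $\delta\to0$. Replacing $p$ by $q_\delta$, we may thus assume that $u$ is smooth with bounded Hessian. Translate so that $y^*=0$.

The law $\nu$ of $X$ given $Y=0$ has PDF $e^{\Gamma-u}\gamma_1$ and mean zero. Let $\tau$ be the trace of $\nabla^2V(0)=I-\Cov\nu\succeq0$. By the heat equation, $-\log q_{e^t}(0)$ has derivative $\tau/2$ at $t=0$. It touches the convex function $g(e^t)$ from above there. Hence $\tau\le2\Delta<1/200$.

Integration by parts gives $\E_\nu\langle x-w,\nabla u(x)\rangle=\tau$ for each fixed $w$. Taking $w=x^*$ and using convexity gives $\E_\nu u\le\tau$. The convex set $K=\{u\le10\tau\}$ therefore has $\nu(K)\ge0.9$.

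Each one-dimensional marginal of $\nu$ is centered and log-concave, with variance at least $1/2$. Its density is thus at most $\sqrt2$, and its mass on $(-\infty,0]$ is at most $1-1/e$ \cite{LV}. Its mass on $(-\infty,1/6]$ is then below $0.9$. By separation, $K$ contains the ball of radius $1/6$ about $0$. Apply $u(w)\ge u(x)+\langle\nabla u(x),w-x\rangle$ and maximize over $w$ in this ball to get
\[
|\nabla u(x)|/6\le\langle x,\nabla u(x)\rangle+10\tau.
\]
Hence $\E_\nu|\nabla u|\le66\tau$. Now apply the inequality $\E|\varphi(Z)-\E\varphi(Z)|\le\sqrt{\pi/2}\,\E|\nabla\varphi(Z)|$ \cite{Pisier} to $\varphi=e^{\Gamma-u}$. It gives
\[
0.9\,(1-e^{10\tau-\Gamma})\le\E_\nu|1-e^{u-\Gamma}|\le83\tau.
\]
So $\Gamma\le10\tau-\log(1-93\tau)\le200\tau$, which proves \eqref{e:peak}.

\medskip\noindent\emph{Step 4: the bound on $\beta$ when $b\le b_1$.}
For small $b_1$, Steps 2 and 3 give $\Gamma\le Cb$ and $b+\Gamma\le1/4$. Assume $\beta>0$. The set $\{u\le\beta/2\}$ is a super-level set of $p$ with mass less than $\alpha$. By \eqref{e:volume}, its volume is less than that of $M$, so it misses some $y\in M$. By convexity it misses an open half-space with $y$ on its boundary. Therefore
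\[
e^{-b-\Gamma}\le\frac{q(y)}{\max p}\le\frac{1+e^{-\beta/2}}2.
\]
This gives $\beta\le8(b+\Gamma)\le Cb$.

\medskip\noindent\emph{Step 5: the bound on $\beta$ when $b>b_1$.}
It is enough to prove $\beta\le C(1+b)$. Suppose that the closed ball of radius $\sqrt{2b}$ about $x$ lies in $M$. By Property~\ref{pr:smooth}, the map $y\mapsto x+\nabla V(y)$ sends this ball to itself. Brouwer's theorem gives a fixed point $y\in M$, for which $\E[X\mid Y=y]=x$. Property~\ref{pr:scale} with $a=1/2$ and Jensen's inequality give
\[
q_{1/4}\Big(\frac{x^*+y}2\Big)\ge q(y)\,\E\big[e^{u(X)/2}\mid Y=y\big]\ge q(y)e^{u(x)/2}.
\]
By Property~\ref{pr:B}, $g(1)-g(1/4)\le\Delta\log4$. Hence $u(x)\le t$, where $t:=2b+2\Delta\log4\le Cb$.

If $u(x)>t$, the ball about $x$ is therefore not contained in $M$. Separation then gives $\Pr(x+Z\notin M)\ge\Pr(Z_1>\sqrt{2b})\ge e^{-L}$ with $L=C(1+b)$. Writing $S(s)=\Pr(u(X)>s)$, we conclude that
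\begin{equation}\label{e:tail}
S(t)\le e^L(1-\alpha).
\end{equation}

We finish with Property~\ref{pr:radial}. If $k(t+1)\le1/2$, then $\rho'/\rho=k-1\le-1/2$ beyond $t+1$. As $k$ is nonincreasing, $S(t+1+2L)\le e^{-L}S(t+1)\le1-\alpha$. Thus $\beta\le t+1+2L$.

If $k(t+1)>1/2$, use $\rho(s)\ge(1-S(t))e^{-s}$ for $s\ge t$ to get
\[
S(t)\ge\int_t^{t+1}k\rho\ge\tfrac12(1-S(t))e^{-t-1}.
\]
So $S(t)\ge e^{-t-1}/3$, and \eqref{e:tail} gives $-\log(1-\alpha)\le C(1+b)$. Then $\ell\le C(1+b)$ in Proposition~\ref{p:deep}, which yields $\beta\le\kappa_*e(\sqrt b+3\sqrt\ell)^2\le C(1+b)$. This completes the proof of \eqref{e:two}.
\end{proof}

\section{Proof of Property \ref{pr:B}}\label{a:B}
\begin{proof}
Convolution with a PDF cannot raise a maximum, which gives monotonicity. Since $g_f$ is continuous and $g_{f*\gamma_\delta}(s)=g_f(s+\delta)$, we may assume for convexity that $f=e^{-W}$ with $W$ smooth.

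Let $F(t,y)=\log(f*\gamma_{e^{2t}})(y)$. Give $x$ the PDF proportional to $f(x)\gamma_{e^{2t}}(x-y)$, and put $\zeta=e^{-t}(x-y)$. Then $\zeta$ has a PDF $e^{-\Phi}$ with $\nabla^2\Phi\succeq I$, and
\[
\nabla_yF=e^{-t}\E\zeta,\qquad\nabla_y^2F=e^{-2t}(\Cov\zeta-I).
\]
The Brascamp--Lieb inequality \cite{BL} states that $\Var\varphi\le\E\langle(\nabla^2\Phi)^{-1}\nabla\varphi,\nabla\varphi\rangle$. It gives $\Cov\zeta\prec I$, since equality in a direction would make $W$ affine in that direction and $f$ non-integrable. The maximizer $y(t)$ of $F(t,\cdot)$ is therefore unique and smooth, and $\E\zeta=0$ there. With $\xi=e^{-t}y'(t)$, differentiation gives
\begin{equation}\label{e:second}
\frac{d^2}{dt^2}F(t,y(t))=\Var\big(|\zeta|^2+\langle\xi,\zeta\rangle\big)-2\E|\zeta|^2-|\xi|^2.
\end{equation}

For smooth compactly supported $w$, let $\mathcal Lw=\operatorname{tr}\nabla^2w-\langle\nabla\Phi,\nabla w\rangle$. For a vector, let $\Var$ denote the sum of the coordinate variances. Bochner's formula, followed by the Brascamp--Lieb inequality for each $\partial_iw$, gives
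\[
\E(\mathcal Lw)^2\ge\E\|\nabla^2w\|_{\mathrm{HS}}^2+\E|\nabla w|^2\ge2\Var(\nabla w)+|\E\nabla w|^2.
\]
The functions $\mathcal Lw$ are dense among the mean-zero functions in $L^2(e^{-\Phi})$ \cite{CFM}. Completing squares, we obtain for any polynomial $\varphi$
\[
\Var\varphi=\sup_w\big\{2\E\langle\nabla\varphi,\nabla w\rangle-\E(\mathcal Lw)^2\big\}\le|\E\nabla\varphi|^2+\tfrac12\Var(\nabla\varphi).
\]
For $\varphi=|\zeta|^2+\langle\xi,\zeta\rangle$, the right side is $|\xi|^2+2\E|\zeta|^2$. So \eqref{e:second} is nonpositive, and $g_f(e^{2t})=-F(t,y(t))$ is convex.
\end{proof}

\end{document}
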